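# ON THE CONVERGENCE OF THE PARAMETRICAL PROCEDURE FOR FRACTIONAL MAX-MIN PROBLEMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In this paper we give a short proof of Ţigan's convergence theorem [9, Theorem 4.1] for the parametrical procedure of fractional max-min programming. The theorem concerns a ratio of continuous functions with positive denominator, a compact outer set, and compact inner sets depending continuously on the outer variable. It states that, if the procedure does not stop, then the auxiliary values tend to zero, the objective values tend to the optimum, and the iterates have accumulating points, all of them optimal. We prove all three assertions under the assumptions of [9], using only elementary facts on sequences and compact sets.

The procedure, introduced in [8], extends the method of Dinkelbach [4]. The proof in [9] quotes the first two assertions from [8] and deduces the third from them. The shortest earlier approach known to us is that of Crouzeix, Ferland and Schaible [3] for finitely many ratios, which carries over to this problem (for general min-max ratios see also [6]). It first obtains the convergence of the values from two estimates involving bounds for the denominator, and then treats the accumulating points.

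We begin instead with an accumulating point. The passage to the limit that is needed for the third assertion then yields the other two as well, so the separate proof of convergence of the values disappears. No bounds for the denominator and no error recursion occur, and the continuity of the optimal value function is not used.

The idea of showing that an accumulating point of an ascent method passes the stopping test is classical: it underlies Huard's method of centres [7] and Zangwill's convergence theory [10]. Lemma 2.1 below is a part of Berge's maximum theorem [1], and we prove it directly. Lemma 3.1 and inequality (4.3) are standard (cf. [3] and [9, Section 3]). Our contribution is only to show that these few ingredients give the whole theorem.

The paper has five sections. Section 2 states the problem and proves a compactness property, and Section 3 introduces the auxiliary problem. The procedure and the theorem are in Section 4. Section 5, on which the proof does not depend, compares it with the earlier arguments.

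**2. Preliminary Definitions and a Compactness Property.** Consider nonempty sets $X\subseteq R^n$, $Y\subseteq R^m$, functions $f,g:X\times Y\to R$, and a mapping $T$ assigning to each $x\in X$ a nonempty set $T(x)\subseteq Y$. Denote its graph by
$$D=\{(x,y): x\in X,\ y\in T(x)\}.$$
The assumptions, in force throughout, are those of [9]:

*H*1) each set $T(x)$ is compact;

*H*2) $X$ is compact;

*H*3) $g>0$ on $D$;

*H*4) $f$ and $g$ are continuous;

*H*5) $T$ is continuous in Berge's sense, that is, upper and lower semicontinuous.

Let $x_k\to x'$ in $X$. The definitions of upper and lower semicontinuity, applied to the $\varepsilon$-neighbourhoods of $T(x')$ and of a point $y$ respectively, give
$$\operatorname{dist}(y_k,T(x'))\to0\quad\text{whenever } y_k\in T(x_k), \tag{2.1}$$
$$\operatorname{dist}(y,T(x_k))\to0\quad\text{whenever } y\in T(x'). \tag{2.2}$$

The ratio $h=f/g$ is continuous on $D$. We study the problem

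*FMM*. Find
$$V=\max_{x\in X}H(x),\qquad\text{where } H(x)=\min_{y\in T(x)}h(x,y). \tag{2.3}$$

For a continuous function $\varphi:D\to R$, put
$$P(\varphi)=\{(x,y)\in D:\ \varphi(x,y)\le\varphi(x,w)\text{ for all } w\in T(x)\}.$$

**Definition 2.1** ([9]). *An optimal solution of FMM is a pair $(x',y')\in D$ with $h(x',y')=H(x')=V$, in other words, a point of $P(h)$ at which $h$ equals $V$.*

LEMMA 2.1. *For every continuous $\varphi:D\to R$, the set $P(\varphi)$ is compact.*

*Proof.* Let $((x_k,y_k))$ be a sequence in $P(\varphi)$. By *H*2) we may pass to a subsequence with $x_k\to x'\in X$. By (2.1) and *H*1) we may pass to a further one with $y_k\to y'\in T(x')$. Given $w\in T(x')$, (2.2) provides $w_k\in T(x_k)$ with $w_k\to w$. Letting $k\to\infty$ in $\varphi(x_k,y_k)\le\varphi(x_k,w_k)$, we get $\varphi(x',y')\le\varphi(x',w)$. Hence $(x',y')\in P(\varphi)$. ∎

By *H*1), every $x\in X$ occurs in some pair of $P(\varphi)$. Maximizing $\varphi$ over the compact set $P(\varphi)$ therefore shows that $\max_{x\in X}\min_{y\in T(x)}\varphi(x,y)$ is attained. Thus the extrema in (2.3), and those in the next two sections, exist.

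**3. The Auxiliary Parametrical Problem.** For $t\in R$ and $(x,y)\in D$, let
$$q(t,x,y)=f(x,y)-t\,g(x,y).$$
The auxiliary problem is

*PA*(*t*). Find
$$F(t)=\max_{x\in X}\ \min_{y\in T(x)}q(t,x,y). \tag{3.1}$$

We use only three properties of $q$, all evident from *H*3) and *H*4):

*Q*1) $q$ is continuous on $R\times D$;

*Q*2) $q$ is nonincreasing in $t$;

*Q*3) $q(t,x,y)$ has the same sign (positive, zero or negative) as $h(x,y)-t$.

LEMMA 3.1. *The function $F$ is nonincreasing, and $F(t)\le0$ implies $V\le t$.*

*Proof.* The first claim follows from *Q*2). If $F(t)\le0$, then every $T(x)$ contains a point $y$ with $q(t,x,y)\le0$, that is, with $h(x,y)\le t$. So $H(x)\le t$ for all $x\in X$. ∎

**4. The Parametrical Procedure.** The following is Algorithm 1 of [9]. Ties may be broken arbitrarily.

**Algorithm 1**

*Step* 1. Start from any $x_0\in X$, with $k=0$.

*Step* 2. Select $y_k\in T(x_k)$ minimizing $h(x_k,\cdot)$, and put
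$$t_k=h(x_k,y_k)=H(x_k). \tag{4.1}$$

*Step* 3. Solve $PA(t_k)$, obtaining $x_{k+1}\in X$ with
$$\min_{y\in T(x_{k+1})}q(t_k,x_{k+1},y)=F(t_k). \tag{4.2}$$

*Step* 4. Stop if $F(t_k)=0$. Otherwise increase $k$ by one and return to Step 2.

By (4.1) and *Q*3), $q(t_k,x_k,\cdot)\ge0$ on $T(x_k)$, so $F(t_k)\ge0$. If $F(t_k)=0$, then Lemma 3.1 gives $V\le t_k=H(x_k)\le V$, and $(x_k,y_k)$ is optimal. The theorem deals with the remaining case.

THEOREM 4.1 ([9]). *Assume H*1)–*H*5), *and suppose that in Algorithm* 1 *we have $F(t_k)>0$ for all $k\ge0$. Then:*

*i)* $F(t_k)\to0$;

*ii)* $t_k\to V$;

*iii) the sequence $((x_k,y_k))$ has an accumulating point, and each of its accumulating points is an optimal solution of FMM.*

*Proof.* The pairs $(x_k,y_k)$ lie in the compact set $P(h)$, so accumulating points exist and belong to $P(h)$. Let $(x',y')$ be any one of them, the limit along an infinite set of indices $K$, and put
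$$t'=h(x',y')=H(x')\le V.$$

Since $y_k\in T(x_k)$, (4.2) gives
$$0<F(t_{k-1})\le q(t_{k-1},x_k,y_k)\qquad(k\ge1). \tag{4.3}$$
By *Q*3), it follows that $t_{k-1}<h(x_k,y_k)=t_k$. As $t_k\to t'$ along $K$, the whole sequence $(t_k)$ increases to $t'$.

Consequently, the right-hand side of (4.3) tends along $K$ to $q(t',x',y')=0$. The nonincreasing sequence $(F(t_k))$ thus has a subsequence tending to $0$, which proves *i)*.

Finally, $F(t')\le F(t_k)\to0$, so $V\le t'$ by Lemma 3.1. Hence $t'=V$, which proves both *ii)* and *iii)*. ∎

**5. Comparison with the Earlier Arguments.** We know two established ways of proving *i)* and *ii)*. We describe them in the form they take for the problem *FMM*, and our comparison is with these forms. The full texts of [5] and [8] were not available to us.

**Remark 5.1.** The first way goes back to [4]; a recent instance, for a single ratio, is [2, Theorem 2.2]. One proves beforehand that $F$ is continuous and that $V$ is its only zero. One then bounds the denominator to deduce $F(t_k)\to0$ from $t_{k+1}-t_k\to0$, and identifies $\lim t_k$ with that zero. The corresponding preparations in [9] are Lemma 3.2 (two applications of the maximum theorem), Lemma 3.4, and Theorems 3.1 and 3.2. Of the theory of $F$, our proof retains only monotonicity and the implication that justifies the stopping rule.

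**Remark 5.2.** The second way is that of [3]. One establishes bounds $0<\beta\le g\le\omega$ on $D$. One then estimates $q$ from below on $T(x^*)$, for an optimal $x^*$, and from above at the next iterate. This gives
$$\beta\,(V-t_k)\le F(t_k)\le\omega\,(t_{k+1}-t_k). \tag{5.1}$$
From (5.1) one derives the recursion $V-t_{k+1}\le(1-\beta/\omega)(V-t_k)$, hence *ii)*, and then *i)*.

On either way, Lemma 2.1 or an equivalent, and a passage to the limit, are still needed for *iii)*. Our proof keeps this last stage and the inequality (4.3), and omits the constants, both estimates and the recursion. The price is that we obtain no rate of convergence, whereas (5.1) gives a linear one. Theorem 4.1 does not assert a rate.

**Remark 5.3.** The estimates (5.1) are not concealed in our proof. Under *H*1), *H*2) and *H*5), the proof applies unchanged to any continuous $h:D\to R$ and any $q$ satisfying *Q*1)–*Q*3). (Extensions of such algorithms beyond ratios were considered already by Flachs [5].) In this generality both estimates can fail.

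Indeed, let $X=[0,1]$, let $Y$ be a single point, which we drop from the notation, and take
$$h(x)=x,\qquad q(t,x)=\min\left\{\sqrt[3]{x-t},\ \big(\max\{1-t,0\}\big)^2\right\}.$$
Then *Q*1)–*Q*3) hold and $V=1$. For $0\le t<1$ we have $F(t)=(1-t)^2$, attained at $x=t+(1-t)^6$. Starting from $x_0=1/2$ and using these maximizers, the errors $u_k=V-t_k$ satisfy $u_{k+1}=u_k-u_k^6$, so they are positive and tend to $0$. But
$$\frac{F(t_k)}{V-t_k}=u_k\to0,\qquad \frac{F(t_k)}{t_{k+1}-t_k}=u_k^{-4}\to\infty.$$
Hence neither inequality in (5.1) holds with any positive constant, although the proof of Theorem 4.1 remains valid.

## REFERENCES

[1]. Berge C., *Espaces topologiques. Fonctions multivoques*, Dunod, Paris, 1959.

[2]. Chen H., Zheng C., Xia Y., *Accelerated Dinkelbach method*, arXiv:2510.26257 (2025).

[3]. Crouzeix J.-P., Ferland J. A., Schaible S., *An algorithm for generalized fractional programs*, J. Optim. Theory Appl., **47** (1985), 1, 35–49.

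[4]. Dinkelbach W., *On nonlinear fractional programming*, Management Sci., **13** (1967), 7, 492–498.

[5]. Flachs J., *Generalized Cheney-Loeb-Dinkelbach-type algorithms*, Math. Oper. Res., **10** (1985), 4, 674–687.

[6]. Frenk J. B. G., Schaible S., *Fractional programming*, ERIM Report ERS-2004-074-LIS, Erasmus University, Rotterdam, 2004.

[7]. Huard P., *Resolution of mathematical programming with nonlinear constraints by the method of centres*, in: Nonlinear Programming (J. Abadie, ed.), North-Holland, Amsterdam, 1967.

[8]. Ţigan Ş., *A parametrical method for max-min nonlinear fractional problems*, Itinerant Seminar on Functional Equations, Approximation and Convexity, Cluj-Napoca, 1983, 175–184.

[9]. Ţigan Ş., *On some procedures for solving fractional max-min problems*, Anal. Numér. Théor. Approx., **17** (1988), 1, 73–91.

[10]. Zangwill W. I., *Nonlinear Programming: A Unified Approach*, Prentice-Hall, Englewood Cliffs, 1969.
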